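# Sharp Size Bounds for Geometric Inference with Radial Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many weighted points are needed to approximate the persistence diagram of the kernel distance. Phillips, Wang and Zheng obtained logarithmic error $\ln 16$ for the Gaussian kernel, using a weighted Rips filtration on $n+1$ points. We obtain any error $\varepsilon$, for every radial kernel that is positive definite in all dimensions. The number of points depends on neither $n$, the dimension nor the bandwidth. It is governed by one parameter of the kernel, its *steepness* $s$, and it is polynomial in $1/\varepsilon$ if and only if $s$ is finite. Under a mild regularity condition, the exact exponent is $\max\{1,\lceil s\rceil/2-1\}$. For every kernel, a Čech filtration of $\exp(O(\log^2(1/\varepsilon)))$ Euclidean balls suffices, and this is optimal for the Laplace kernel.

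## 1 Introduction

A kernel density estimate turns a noisy point cloud into a landscape whose peaks, loops and voids describe the data. Persistent homology records these features. To compute it, one must replace the landscape by a finite filtration, and in high dimensions a grid is too large. Phillips, Wang and Zheng [18] proposed using a few weighted points instead. They proved a constant-factor guarantee for the Gaussian kernel, and asked for tighter bounds, for a version with Euclidean distances, and for a theory covering other kernels.

This paper develops such a theory for radial kernels. In particular, it identifies how the choice of kernel determines the price of accuracy.

### 1.1 Radial Kernels, Kernel Distance, and Steepness

A *kernel* here is a function
$$K(p,x)=\int_0^\infty e^{-t\|p-x\|^2}\,d\nu(t),$$
where $\nu$ is a probability measure on $(0,\infty)$. By Schoenberg's theorem [19], up to additive and multiplicative constants these are all the nonconstant continuous radial kernels that are positive definite in every dimension. Such constants do not affect our results.

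Let $P=\{p_1,\dots,p_n\}\subset\mathbb R^d$ with $n\ge2$. Put $\mathrm{KDE}_P(x)=\frac1n\sum_iK(p_i,x)$ and $\kappa(P,P)=\frac1n\sum_i\mathrm{KDE}_P(p_i)$. The kernel distance $D_K$ between two measures is the distance between their means in the feature space of $K$. We study $d_P^K(x)=D_K(P,x)$. With
$$\psi(u)=2\int(1-e^{-tu})\,d\nu(t),\qquad w=\psi',\qquad u_i(x)=\|x-p_i\|^2,$$
we have $D_K(p,x)^2=\psi(\|p-x\|^2)$ and
$$f(x):=d_P^K(x)^2=1+\kappa(P,P)-2\,\mathrm{KDE}_P(x)=c_P+\frac1n\sum_i\psi(u_i(x)),$$
where $c_P=\kappa(P,P)-1$. Note that $0<\min f\le f\le2$.

The **steepness** of $K$ is
$$s_K=\sup_{u>0}\frac{2u|w'(u)|}{w(u)}.$$
It does not depend on the bandwidth. Related conditions appear in density evaluation [1] and mode finding [15]. Finite steepness gives $w(u)\ge w(1)u^{-s_K/2}$ for $u\ge1$. Since $w$ is integrable, we always have $s_K>2$. The same inequality shows that the Gaussian, Laplace and Matérn kernels have $s_K=\infty$.

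Let $\vartheta=\psi/(2-\psi)$. We call $K$ **regular** if there is a $\Lambda$ with $\vartheta(\Lambda u)\ge2\vartheta(u)$ for all $u$. This rules out profiles that stay nearly constant over arbitrarily many scales. The rational quadratic kernel $(1+\|p-x\|^2/\sigma^2)^{-\beta}$ is regular and has $s_K=2\beta+2$.

### 1.2 Power Distances and Topological Estimates: A Review

A *site* in a metric space $\mathbb X$ is a point $z$ with a rate $a>0$ and a weight $b\ge0$. Its ball at time $\alpha$ is $\{x: a\,d_{\mathbb X}(x,z)^2+b^2\le\alpha^2\}$. The nerves of these balls form the *Čech filtration* of a set of sites. The flag complexes with the same edges form the *Rips filtration*. When all rates are 1, the latter is the *weighted Rips filtration* of Buchet et al. [6].

Homology is taken over any field, and diagrams include all degrees. We write $d_B^{\ln}$ for the bottleneck distance on the logarithmic scale. The *length* of a bar $[\beta,\beta')$ is $\ln(\beta'/\beta)$. A filtration is an **$\varepsilon$-estimate** of $d_P^K$ if its diagram is within $d_B^{\ln}$-distance $\varepsilon$ of the sublevel set diagram $\mathrm{Dgm}(d_P^K)$.

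For the Gaussian kernel, Phillips, Wang and Zheng showed that a weighted Rips filtration on $P$ and one approximate mode is a $\ln16$-estimate. (The full version of [18] states $\ln(2\sqrt{71})$.) Chazal et al. [10] developed statistical inference for this diagram. Boissonnat and Dutta [5] embed the kernel-weighted filtration in low dimension, and Dutta and Dutta [12] extend this to Gaussian scale mixtures. These embeddings preserve the approximating filtration, so they inherit its error relative to $d_P^K$.

The construction closest to ours is that of Carlsson and Carlsson [8]. They express the superlevel sets of a Gaussian KDE as infinite unions of power balls centered at mean-shift images, and sample finitely many of the balls.

We use two standard facts.

- **(T1) Stability [9].** A continuous function on a compact convex set has a persistence diagram. If the sublevel persistence modules of two such functions are $\varepsilon$-interleaved, their diagrams are within bottleneck distance $\varepsilon$.
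- **(T2) Nerves [2].** A finite family of growing compact convex sets has the same persistent homology as its nerve.

Let $Q=\mathrm{conv}(P)$. Moving a point straight to its nearest point in $Q$ increases no distance to a point of $Q$. Hence the diagram of $d_P^K$, or of a power distance with centers in $Q$, may be computed on any closed convex set containing $Q$. By adding zero coordinates we may also assume that $d$ is as large as we wish.

### 1.3 Our Results

Let $N_K(\varepsilon)$ be the least $N$ such that, for every $d$ and every finite $P\subset\mathbb R^d$, some Čech or Rips filtration on at most $N$ sites, in some metric space, is an $\varepsilon$-estimate of $d_P^K$. Throughout, $0<\varepsilon\le1/2$.

**Theorem 1.1.**

1. If $K$ is regular and $s_K<\infty$, then as $\varepsilon\to0$,
$$N_K(\varepsilon)=(1/\varepsilon)^{\max\{1,\ \lceil s_K\rceil/2-1\}+o(1)}.$$
The upper bound is attained by weighted Rips filtrations.
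2. For every $K$, the function $N_K$ is bounded by a polynomial in $1/\varepsilon$ if and only if $s_K<\infty$.
3. For every $K$, we have $N_K(\varepsilon)\le\exp(C\log^2(1/\varepsilon))$ with an absolute constant $C$. For $K=\exp(-\|p-x\|^\gamma)$ with $0<\gamma\le2$, we have $N_K(\varepsilon)=\exp(\Theta_\gamma(\log^2(1/\varepsilon)))$ as $\varepsilon\to0$.

For rational quadratic kernels the exponent is $\max\{1,\lceil2\beta\rceil/2\}$, which equals 1 for the Cauchy kernel. Part 1 rests on two structural facts, valid in every dimension. The highest degree in which a bar can occur is exactly $\lceil s_K\rceil-2$. Also, the largest possible number of bars longer than $\varepsilon$, in all degrees together, is $\varepsilon^{-1+o(1)}$.

The optimal filtration in part 1 lives in an auxiliary $\ell_\infty$ space. The upper bounds in parts 2 and 3 use Čech filtrations of Euclidean balls centered in $Q$. For finite steepness, the exponent of this Euclidean construction exceeds the optimal one by at most 3.

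## 2 Kernel Distance is Convex in Most Directions

We first reduce to finite steepness. We then show that steepness limits the number of directions in which $f$ can fail to be convex. Constants are absolute unless stated otherwise, and we may assume that $\varepsilon$ is below a small absolute constant.

### 2.1 Reduction to Finite Steepness

**Lemma 2.1.** For every $K$ there is a kernel $\tilde K$ with $s_{\tilde K}=O(\log(1/\varepsilon))$ such that $|\ln d_P^{\tilde K}-\ln d_P^K|\le\varepsilon$ everywhere, for all $P$.

*Proof.* Fix the query point at $0$. Let $d_t$ be its kernel distance to $P$ for the kernel $e^{-t\|p-x\|^2}$. We claim that $d_{t/2}\le4d_t$.

Write $v=t\|p\|^2$ and $y=1-e^{-v}\le v$. The Taylor feature map is $\phi(p)=e^{-v}(1,\sqrt{2t}\,p,\dots)$. Let $y_t$ and $b_t$ be the averages over $P$ of $y$ and of $\sqrt{2t}\,pe^{-v}$. The first two components of the average of $\phi(p)-\phi(0)$ are $-y_t$ and $b_t$. Without its linear component, $\phi(p)-\phi(0)$ has squared norm
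$$2y-2ve^{-2v}\le2y-2y(1-y)^2\le4y^2.$$
Hence $\max(y_t,\|b_t\|)\le d_t\le\|b_t\|+2y_t$. We have $y_{t/2}\le y_t$. Since $\sqrt v\,e^{-v/2}(1-e^{-v/2})\le y$, we also have $\|b_{t/2}-b_t/\sqrt2\|\le y_t$. So $d_{t/2}\le\|b_t\|+3y_t\le4d_t$.

Let $K_j$ be $K$ with $t$ replaced by $2^{-j}t$ in the integrand. Put $\theta=\varepsilon/32$ and $\tilde K=(1-\theta)\sum_{j\ge0}\theta^jK_j$. The squared kernel distance is linear in the kernel, so the claim gives
$$(1-\theta)f\le(d_P^{\tilde K})^2\le f/(1-16\theta).$$

With $L=4\ln(4/\theta)$ we have $ve^{-v}\le Le^{-v}+\frac\theta2e^{-v/2}$ for all $v\ge0$. Integrating gives $u|w'(u)|\le Lw(u)+\frac\theta2w(u/2)$. Since $\tilde w(u)=(1-\theta)\sum_j(\theta/2)^jw(2^{-j}u)$, it follows that $u|\tilde w'(u)|\le(L+1)\tilde w(u)$. ∎

Through Section 4, unless stated otherwise, we assume that
$$m=\lceil s_K\rceil$$
is finite. Then $m\ge3$, and we take $d>m$.

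### 2.2 The Degrees of Bars

The next lemma is the usual Morse index bound for $m$-plurisubharmonic functions; see [13].

**Lemma 2.2.** $\mathrm{Dgm}(d_P^K)$ has no bar of degree greater than $m-2$.

*Proof.* For $h>0$ let $f_h(x)=c_P+\frac1n\sum_i\psi(u_i(x)+h)+h\|x-y\|^2$. This function is proper, and by Sard's theorem it is Morse for almost every $y$. Its Hessian is $2(W_h+h)I-M$, where $W_h=\frac1n\sum_i w(u_i+h)$, $M\succeq0$, and
$$\operatorname{tr}M=\frac4n\sum_i|w'(u_i+h)|\,u_i\le2mW_h.$$
So every critical point has index at most $m-1$. No class of degree at least $m$ is born. A class of degree $m-1$ could never die, which is impossible since $\mathbb R^d$ is contractible. Now let $h\to0$, keeping $y$ bounded, and apply (T1) on a fixed ball containing $P$ and $y$. ∎

### 2.3 Smoothing at a Local Scale

Fix $o\in Q$ with $f(o)\le2\min f$. The triangle inequality for $D_K$ gives
$$f(o)+\psi(\|x-o\|^2)\le8f(x)\quad\text{for all }x.\tag{1}$$

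Define $h_0$ by $\psi(4h_0^2)=\varepsilon f(o)$, and put $p_0=o$. For $i\ge1$, let $r_i$ be the least radius for which the closed ball $B(p_i,r_i)$ contains at least $\varepsilon n$ points of $P$, and put
$$h_i=\max\{h_0,\ \tfrac14\min(r_i,\|p_i-o\|)\}.$$
Set
$$\ell_i(x)=\max(\|x-p_i\|,h_i),\qquad \rho(x)=\min_{0\le i\le n}\ell_i(x).$$
The *local scale* $\rho$ is 1-Lipschitz and at least $h_0$.

Fix a smooth convex function $\zeta$ on $\mathbb R$ that equals $2$ on $(-\infty,1]$ and equals $u$ on $[4,\infty)$. Let $w_i(u)=w(h_i^2\zeta(u/h_i^2))$. Let $\psi_i$ be the primitive of $w_i$ that agrees with $\psi$ on $[4h_i^2,\infty)$. For all real $u$,
$$0<w_i(u)\le w(\max(u,h_i^2)),\qquad 0\le-w_i'(u)\le\frac{m\,w_i(u)}{2\max(u,h_i^2)}.\tag{2}$$

Write $w_i^x=w_i(u_i(x))$. With all sums over $1\le i\le n$, define
$$F(x)=c_P+\frac1n\sum_i\psi_i(u_i(x)),\qquad W(x)=\frac1n\sum_iw_i^x,\qquad T(x)=\frac{\sum_iw_i^xp_i}{\sum_iw_i^x}.$$
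Then $T(x)\in Q$ is the mean-shift image of $x$, and $\nabla F(x)=2W(x)(x-T(x))$.

**Lemma 2.3.**

- **(a)** $f\le F\le(1+8\varepsilon)f$.
- **(b)** $W(x)\rho(x)^2\le\psi(\rho(x)^2)\le8f(x)$.
- **(c)** If $\rho(x)>h_0$, fewer than $\varepsilon n$ points of $P$ are at distance less than $\rho(x)$ from $x$.
- **(d)** There are at most $1+1/\varepsilon$ points, called *anchors*, such that every $x$ is within $9\rho(x)$ of one of them.

*Proof.* The difference $\psi_i(u_i)-\psi(u_i)$ lies in $[0,\psi(4h_i^2)]$, and it vanishes unless $\|x-p_i\|<2h_i$. The indices with $h_i=h_0$ therefore contribute at most $\varepsilon f(o)$ to $F-f$.

Let $I=\{i:h_i>h_0,\ \|x-p_i\|<2h_i\}$. If $j\in I$ maximizes $h_j$, then every $p_i$ with $i\in I$ is at distance less than $4h_j\le r_j$ from $p_j$. So $|I|<\varepsilon n$. For $i\in I$ we also have $2h_i\le\|x-o\|$. Thus $I$ contributes at most $\varepsilon\psi(\|x-o\|^2)$, and (1) gives (a). Every point counted in (c) has its index in $I$.

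Part (b) follows from (2), the concavity of $\psi$, the bound $\rho\le\ell_0$, and (1).

For (d) we use a greedy rule as in [16]. Scan the balls $B(p_i,r_i)$ by increasing radius, and keep those disjoint from all balls kept so far. At most $1/\varepsilon$ are kept. Their centers and $o$ are the anchors. Each $p_i$ is within $\min(2r_i,\|p_i-o\|)\le8h_i$ of an anchor. Hence $x$ is within $9\ell_i(x)$ of an anchor, for every $i\ge0$. ∎

### 2.4 Local Convexity

For a small constant $c_0$, let $R_z=c_0\rho(z)/m^2$ and $B_z=B(z,R_z)$. Derivatives are measured in operator norm.

**Lemma 2.4.** For each $z$ there is an $m$-dimensional subspace $E_z$ such that, for all $x\in B_z$:

- **(a)** $W(x)/W(z)$ and $\rho(x)/\rho(z)$ lie in $[1/2,2]$.
- **(b)** $\|\nabla^2F(x)\|\le4mW(z)$, and $\partial_e^2F(x)\ge W(z)/m$ for all unit vectors $e\perp E_z$.
- **(c)** $\|\nabla^jF(x)\|\le C_{j,m}W(z)R_z^{2-j}$ for all $j\ge2$.

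*Proof.* By (2), the gradient of $\ln w_i^x$ has norm at most $m/\rho(x)$. So $w_i^x/w_i^z=1+O(c_0/m)$. Since $\rho$ is 1-Lipschitz, (a) follows.

Let $n_i(x)=(x-p_i)/\ell_i(x)$. Then $\|n_i(x)\|\le1$ and $\|n_i(x)-n_i(z)\|\le2c_0/m^2$. By (2), for every unit vector $e$,
$$2W(x)\ \ge\ \partial_e^2F(x)\ \ge\ 2W(x)-\frac{2m}n\sum_iw_i^x\langle n_i(x),e\rangle^2.$$
This bounds the Hessian. The matrix $\sum_iw_i^zn_i(z)n_i(z)^{\mathsf T}/(nW(z))$ has trace at most 1. Let $E_z$ be spanned by its top $m$ eigenvectors. On $E_z^\perp$ its eigenvalues are at most $1/(m+1)$. So for $e\perp E_z$,
$$\partial_e^2F(x)\ge2W(z)\Big(\frac1{m+1}-O(c_0/m)\Big)\ge\frac{W(z)}m.$$

For (c), the integral formula for $w$ gives $u^j|w^{(j)}(u)|\le C_jw(u/2)\le C_j2^{m/2}w(u)$. Hence $|w_i^{(j)}(u_i)|\le C_{j,m}w_i^x\ell_i^{-2j}$. Apply the chain rule, using $\|\nabla u_i\|\le2\ell_i$, $\nabla^2u_i=2I$ and $\ell_i\ge\rho$. ∎

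## 3 A Power Distance of Bounded Size

For $v\in\mathbb R^n$, replace each $\psi_i$ by its tangent at $v_i$:
$$q_v(x)=c_P+\frac1n\sum_i\big[\psi_i(v_i)+w_i(v_i)(u_i(x)-v_i)\big].$$
This is the majorization behind mean shift [11]. By concavity, the $i$th bracket exceeds $\psi_i(u_i(x))$ by some amount $\mathrm{gap}_i\ge0$, so $q_v\ge F$. Moreover $q_v(x)=a\|x-z\|^2+b^2$ with $a,b>0$ and $z\in Q$. Thus each *quadric* $q_v$ is a site.

We do not approximate $F$ everywhere. Where the approximation is poor, it will suffice that both functions decrease in a common direction. Put $A=f(o)/\varepsilon^2$.

**Theorem 3.1.** There is a family of at most
$$N_0=2^{O(m^2)}\,\varepsilon^{-m/2-2}\log^{O(1)}(1/\varepsilon)$$
quadrics whose minimum $g$ has the following property. Every $x\in Q$ with $F(x)\le A$ satisfies at least one of:

- **(P1)** $g(x)\le(1+C\varepsilon)F(x)$.
- **(P2)** $\|x-T(x)\|\ge\sqrt\varepsilon h_0/2$, and $\langle\nabla q(x),\nabla F(x)\rangle>0$ for every $q$ in the family with $q(x)=g(x)$.

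The proof occupies the rest of this section.

### 3.1 Two Tools

**Lemma 3.1.** For every quadric $q$, every $x$ and every $0<\eta\le\rho(x)/m$,
$$\|\nabla q(x)-\nabla F(x)\|\le2\,\frac{q(x)-F(x)}\eta+2mW(x)\eta.$$

*Proof.* Let $q=q_v$ and $|t|\le\ell_i^2/m$. By (2), $|w_i(u_i+t)-w_i^x|\le2mw_i^x|t|/\ell_i^2$. Therefore
$$w_i^xt-mw_i^xt^2/\ell_i^2\ \le\ \psi_i(u_i+t)-\psi_i(u_i)\ \le\ \mathrm{gap}_i+w_i(v_i)t.$$
Taking $t=\pm\eta\ell_i$ gives $|w_i(v_i)-w_i^x|\,\ell_i\le\mathrm{gap}_i/\eta+mw_i^x\eta$. Now use $\nabla q-\nabla F=\frac2n\sum_i(w_i(v_i)-w_i^x)(x-p_i)$. ∎

The second tool adapts the Gaussian shift proof of the dual Sudakov inequality [14] to a norm that varies with the base point. Let $e_1,\dots,e_n\in\mathbb R^{d+1}$ have norm at most 1. Let $\omega_i:\mathbb R\to(0,\infty)$ have $(1/\tau)$-Lipschitz logarithms. Write $\mathbb E_y$ for the average over $i$ with weights proportional to $\omega_i(\langle y,e_i\rangle)$. Define the seminorm
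$$\|\xi\|_y=\inf\{\lambda>0:\mathbb E_y\,e^{|\langle\xi,e_i\rangle|/\lambda}\le2\},$$
which is at most $2\|\xi\|$.

**Lemma 3.2.** Let $0<\eta\le\min(r,\tau/2)$. There is a set $Y$ of $e^{O(r^2/\eta^2)}$ points such that every $x$ with $\|x\|\le r$ has some $y\in Y$ with $\|y-x\|_x\le\eta$.

*Proof.* Suppose $\|y'-y\|_y\le\tau/2$, and put $X_i=|\langle y'-y,e_i\rangle|/\tau$. Then $\mathbb E_ye^{2X}\le2$. The ratio of the two probability vectors lies between $e^{-X}/\sqrt2$ and $\sqrt2e^X$. Cauchy–Schwarz gives $\mathbb E_{y'}Z\le2(\mathbb E_yZ^2)^{1/2}$ for $Z\ge0$, and the same with $y$ and $y'$ exchanged. By Jensen's inequality, $\|\cdot\|_y$ and $\|\cdot\|_{y'}$ agree within a factor 4.

Call $y,y'$ *$\theta$-close* if $\min(\|y-y'\|_y,\|y-y'\|_{y'})\le\theta$. For $\theta\le\tau/2$, a chain of $j$ such steps from $y$ to $y'$ gives
$$\|y'-y\|_y\le4^{j+1}\theta.\tag{3}$$

Take $\theta=4^{-8}\eta$, and let $\mathcal G$ be the Gaussian measure with covariance $(\theta/4)^2I$. A standard normal variable $G$ has $\mathbb Ee^{|G|/4}<3/2$. Markov's inequality, applied to $\mathbb E_xe^{|\langle\xi,e_i\rangle|/\theta}-1$, shows that the symmetric set $C_x=\{\xi:\|\xi\|_x\le\theta\}$ has $\mathcal G(C_x)\ge1/2$. By symmetry, for $\|x\|\le r$,
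$$\mathcal G(x+C_x)\ge\tfrac12e^{-8r^2/\theta^2}=:p.$$

Fix a Euclidean $\theta/2$-net of the ball of radius $r$, and draw $M=O(p^{-1}d\log(r/\theta))$ samples from $\mathcal G$. By a Chernoff bound and a union bound, with probability at least $1/2$ every net point is $\theta$-close to at least $pM/2$ samples. Assume this event.

For a sample $y$, let $\mathcal N(y)$ be the set of samples that are $4^3\theta$-close to $y$. Choose a maximal set $Y$ of samples whose sets $\mathcal N(y)$ are disjoint and have size at least $pM/2$. Then $|Y|\le2/p$.

Given $x$, take a $\theta$-close net point $x'$ and a sample $y'$ that is $\theta$-close to $x'$. By (3), $|\mathcal N(y')|\ge pM/2$. So $\mathcal N(y')$ meets $\mathcal N(y)$ for some $y\in Y$. This gives a chain of four $4^3\theta$-close steps from $x$ to $y$, and (3) finishes the proof. ∎

### 3.2 Locating the Nearly Critical Points

For an anchor $a$ and $R>0$, define the *cell*
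$$X=\{x:\|x-a\|\le18R,\ R\le\rho(x)\le2R\}.$$
Fix one cell. A radius is *admissible* if it has the form $32R\cdot2^{-j}$ with $j\ge0$ an integer, and is at least $\sqrt\varepsilon R$.

**Lemma 3.3.** There is a constant $C_1$ such that the following holds for every sufficiently small constant $c_1$. Let $z\in\mathbb R^d$, let $r$ be admissible, and put $\eta=c_1r/m$. There are $2^{O(m^2)}$ quadrics and $2^{O(m^2)}$ points such that, for every $x\in X\cap B(z,r)$:

- **(a)** one of the quadrics has $q(x)-F(x)\le C_1mW(x)\eta^2$;
- **(b)** if $\|x-T(x)\|\le r$, one of the points is within $r/(2m)$ of $T(x)$.

*Proof.* Let $L_i=\max(\ell_i(z),R)$, so that $L_i\le33\ell_i(x)$. Put
$$\hat x=(x-z,\ \|x-z\|^2/r),\qquad e_i=(2(z-p_i),\ r)/(33L_i).$$
Then $\|\hat x\|\le2r$, $\|e_i\|\le1$, and $u_i(x)=u_i(z)+33L_i\langle\hat x,e_i\rangle$.

For $y\in\mathbb R^{d+1}$ let $v_i(y)=u_i(z)+33L_i\langle y,e_i\rangle$. When $h_i<L_i/33$, replace this value by its maximum with $(L_i/33)^2$. In either case $v_i(\hat x)=u_i(x)$. By (2), $\ln w_i(v_i(y))$ is a $(33^3m/L_i)$-Lipschitz function of $\langle y,e_i\rangle$.

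Apply Lemma 3.2 with these weights, radius $2r$ and $\tau=R/(33^3m)$. For small $c_1$ we have $\eta\le\tau/4$. Our quadrics are the $q_{v(y)}$ with $y\in Y$.

Given $x$, take $y\in Y$ with $\|y-\hat x\|_{\hat x}\le\eta$. Write $\tilde w_i=w_i(v_i(y))$ and $Z_i=|\langle y-\hat x,e_i\rangle|/\eta$. Then
$$\frac1n\sum_iw_i^xe^{Z_i}\le2W(x),\qquad |v_i(y)-u_i(x)|\le33L_i\eta Z_i,$$
$$|\ln(\tilde w_i/w_i^x)|\le Z_i/4,\qquad |\tilde w_i-w_i^x|\le33^3\frac{m\eta}{L_i}Z_ie^{Z_i/4}w_i^x.$$
Since $\mathrm{gap}_i\le|\tilde w_i-w_i^x|\,|v_i(y)-u_i(x)|$, part (a) follows.

For (b), let $\tilde W=\frac1n\sum_i\tilde w_i$, $\tilde\pi_i=\tilde w_i/(n\tilde W)$ and $\beta_i=(w_i^x-\tilde w_i)L_i/\tilde w_i$. The same estimates give $\tilde W/W(x)\in[1/2,2]$ and $\sum_i\tilde\pi_i\beta_i^2=O(m^2\eta^2)\le r^2$. Also
$$T(x)-z=\frac{\tilde W}{W(x)}\Big[\sum_i\tilde\pi_i(p_i-z)+\sum_i\tilde\pi_i\beta_i\frac{p_i-z}{L_i}\Big].\tag{4}$$
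The first sum depends only on $y$. The second lies in $r\mathcal E$, where $\mathcal E$ is the image of the unit ball of $L^2(\tilde\pi)$ under a map of Hilbert–Schmidt norm at most 1. This ellipsoid also depends only on $y$.

In principal axes, a point of $\mathcal E$ has $\ell_1$ norm at most 1, and its coordinates beyond the first $J$ have squared norm at most $1/J$. Drop those coordinates, and round the others toward zero to multiples of $1/J$. The error is at most $\sqrt{2/J}$, and there are at most $2^J\binom{2J}J\le8^J$ outcomes. With $J=128m^2$, we thus enumerate the second sum to accuracy $r/(8m)$.

Enumerate $\tilde W/W(x)\in[1/2,2]$ to accuracy $1/(16m)$. Since $\|T(x)-z\|\le2r$, the bracket in (4) has norm at most $4r$. The total error is therefore at most $r/(2m)$. ∎

For $x\in X$ let $\delta(x)=\max(\|x-T(x)\|,\sqrt\varepsilon R)$.

**Lemma 3.4.** There are sets $S_1$ and $S_2$ containing $a$, with
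$$|S_1|\le2^{O(m^2)}\log^{O(1)}(1/\varepsilon),\qquad |S_2|\le2^{O(m^2)}\varepsilon^{-m/2}\log^{O(1)}(1/\varepsilon),$$
such that for every $x\in X$:

- **(a)** some $z\in S_1$ has $\|x-z\|\le\max(4\delta(x),R_z/4)$;
- **(b)** $\mathrm{dist}(x,S_2)\le3\delta(x)$.

*Proof.* Given $S\ni a$, form $S^+$ by adding the points of Lemma 3.3 for all $z\in S$ and all admissible $r$. This multiplies the size by $2^{O(m^2)}\log(1/\varepsilon)$. We claim that
$$\mathrm{dist}(x,S^+)\le\delta(x)+\mathrm{dist}(x,S)/m.\tag{5}$$
This is clear if $\Delta=\mathrm{dist}(x,S)\le\delta(x)$. Otherwise apply Lemma 3.3(b) with an admissible $r\in[\Delta,2\Delta)$.

Starting from $\{a\}$, a constant number of refinements gives a set $S_1$ with $\mathrm{dist}(x,S_1)\le2\delta(x)+c_0R/(16m^2)$. A point $z$ within $c_0R/(8m^2)$ of $x$ has $\rho(z)\ge R/2$, and so is within $R_z/4$ of $x$. This proves (a).

For each $z\in S_1$, take the cubic grid in $z+E_z$ through $z$ with spacing $\sqrt\varepsilon R_z$. At most $(3/\sqrt\varepsilon)^m$ grid points $y$ lie in $B_z$. For each of them, add to $S_1$ a point within $\sqrt\varepsilon R_z$ of the minimizer $z_y$ of $F$ on the slice $B_z\cap(y+E_z^\perp)$.

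Let $x\in X\cap B_z$, so that $R_z\le R/m^2$. Round the $E_z$-coordinates of $x-z$ toward zero. This gives a point $x'$ in one of the slices with $\|x-x'\|\le\delta(x)/m$. By Lemma 2.4, $\|\nabla F(x')\|\le8W(z)\delta(x)$. Strong convexity on the slice then gives $\|x'-z_y\|\le8m\delta(x)$.

Together with (a), this shows that every $x\in X$ is within $10m\delta(x)$ of the enlarged set. Four more refinements (5) give $S_2$. ∎

### 3.3 Proof of Theorem 3.1

Let $x\in Q$ with $F(x)\le A$. By Lemma 2.3(b) and concavity,
$$\psi(\rho(x)^2)\le8A\le32\varepsilon^{-3}\psi(h_0^2).\tag{6}$$
Set $t_0=h_0$, and define $t_{j+1}$ by $\psi(t_{j+1}^2)=(1+\varepsilon/m)\psi(t_j^2)$. If there is no solution, take $t_{j+1}=2t_j+\mathrm{diam}\,P$ and stop. By (6), $\rho(x)$ lies in one of the first $O(m\varepsilon^{-1}\log(1/\varepsilon))$ intervals $[t_j,t_{j+1}]$.

*The middle of an interval.* Suppose $2t_j\le\rho(x)\le R$, where $R=t_{j+1}/32$. Let $a$ be an anchor within $9R$ of $x$. Use the quadric with $v_i=\max(\|a-p_i\|,18R)^2$, which depends only on $a$ and $j$. Write $\rho=\rho(x)$ and
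$$\Gamma=\psi(t_{j+1}^2)-\psi(t_j^2)\le8\varepsilon f(x)/m.$$
By concavity, $yw(y)\le2\Gamma$ for $y\in[\rho^2,t_{j+1}^2]$. There are three cases.

- If $\|a-p_i\|\le18R$ and $u_i\le v_i$, then $\mathrm{gap}_i\le\int_0^{v_i}w(\max(y,\rho^2))\,dy\le3\Gamma$.
- If $\|a-p_i\|\le18R$ and $u_i>v_i$, then $\mathrm{gap}_i\le w(v_i)(u_i-v_i)\le\frac54v_iw(v_i)\le3\Gamma$.
- If $L=\|a-p_i\|>18R$, then $|u_i-v_i|\le23RL$, and $|w_i'|\le2m\,w(R^2)/L^2$ between $u_i$ and $v_i$. So $\mathrm{gap}_i=O(m\Gamma)$.

Thus (P1) holds.

*The ends of an interval.* The remaining values of $\rho(x)$ are covered by six intervals $[R,2R]$ for each $j$. By Lemma 2.3(d), the remaining points lie in $O(m\varepsilon^{-2}\log(1/\varepsilon))$ cells. For each cell, include the quadrics of Lemma 3.3 for all $z\in S_2$ and all admissible $r$. This gives the stated size.

For $x$ in a cell, Lemma 3.4(b) provides $z\in S_2$ and an admissible $r$ with $\|x-z\|\le r\le6\delta(x)$. Hence $g(x)-F(x)\le C_1mW(x)\eta^2$, where $\eta=c_1r/m$.

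If $\delta(x)=\sqrt\varepsilon R$, then (P1) follows from Lemma 2.3(b). Otherwise $\|x-T(x)\|=\delta(x)\ge\sqrt\varepsilon h_0/2$. For every $q$ attaining $g(x)$, Lemma 3.1 gives
$$\|\nabla q(x)-\nabla F(x)\|\le12(C_1+1)c_1W(x)\|x-T(x)\|\le\tfrac12\|\nabla F(x)\|$$
when $c_1$ is small enough. This is (P2). ∎

## 4 Topological Estimation using Kernel Distance

### 4.1 Estimates by Euclidean Balls

**Lemma 4.1.** Let $\varphi\le\gamma$ be positive continuous functions on $Q$, and let $\lambda\ge1$. Suppose a homotopy $H_t:Q\to Q$ starting at the identity satisfies
$$\varphi\circ H_t\le\lambda\varphi,\qquad\gamma\circ H_t\le\lambda\gamma,\qquad\gamma\circ H_1\le\lambda\varphi.$$
Then $d_B^{\ln}(\mathrm{Dgm}\,\varphi,\mathrm{Dgm}\,\gamma)\le\ln\lambda$.

*Proof.* Consider the inclusions $\{\gamma\le\alpha\}\subset\{\varphi\le\alpha\}$ and the maps $H_1:\{\varphi\le\alpha\}\to\{\gamma\le\lambda\alpha\}$. Both composites are homotopic to inclusions through $H_t$. So these maps induce an interleaving, and (T1) applies. ∎

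**Lemma 4.2.** The diagrams of $f$ and $\min(f,A)$ are within $d_B^{\ln}$-distance $4\varepsilon$. Every finite bar of $d_P^K$ has length at most $\ln3$.

*Proof.* Write $\gamma=d_P^K$. The triangle inequality gives $|\gamma(x)-D_K(x,o)|\le\gamma(o)=\varepsilon\sqrt A$. The set $\{D_K(\cdot,o)\le(1+\varepsilon)\sqrt A\}$ is a Euclidean ball about $o$, or all of space. Let $H_t$ retract radially onto it.

A point that moves has $\gamma>\sqrt A$, and along its path $\gamma$ increases by at most $2\gamma(o)$. Every point ends with $\gamma\le(1+2\varepsilon)\sqrt A$. So Lemma 4.1 applies with $\varphi=\min(\gamma,\sqrt A)$ and $\lambda=1+2\varepsilon$. Squaring gives the first claim.

If $x_*$ minimizes $\gamma$ and $\alpha\ge\gamma(x_*)$, then
$$\{\gamma\le\alpha\}\subset\{D_K(\cdot,x_*)\le2\alpha\}\subset\{\gamma\le3\alpha\}.$$
The middle set is convex, which gives the second claim. ∎

**Theorem 4.1.** If $m=\lceil s_K\rceil$ is finite, then $d_P^K$ has an $\varepsilon$-estimate that is the Čech filtration of $2^{O(m^2)}\varepsilon^{-m/2-2}\log^{O(1)}(1/\varepsilon)$ Euclidean sites centered in $Q$. For an arbitrary kernel, $\exp(O(\log^2(1/\varepsilon)))$ such sites suffice.

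*Proof.* Take $g$ from Theorem 3.1, and let $\lambda=1+C\varepsilon$. The flow $\dot x=-\nabla F(x)=2W(x)(T(x)-x)$ preserves $Q$ and does not increase $F$.

Let $\mathcal B=\{x\in Q:F(x)\le A,\ g(x)>\lambda F(x)\}$. By (P2), $g$ decreases along the flow inside $\mathcal B$. Hence $\max(g,\lambda F)$ is nonincreasing along trajectories in $\{F\le A\}$.

Also by (P2), $\|\nabla F\|\ge c'$ on $\mathcal B$ for some $c'>0$, since $W$ has a positive minimum on $Q$. As $F>0$, every trajectory starting in $\{F\le A\}$ is outside $\mathcal B$ at some time before $A/c'^2$. From then on, $g$ is at most $\lambda$ times the initial value of $F$. So the flow up to time $A/c'^2$ satisfies Lemma 4.1 for $\min(F,A)\le\min(g,A)$.

Add the site $A+\varepsilon A\|x-o\|^2/(\mathrm{diam}\,P)^2$. On $Q$, the new minimum is within a factor $1+\varepsilon$ of $\min(g,A)$. By Lemma 2.3(a), Lemma 4.2 and (T2), the Čech filtration is an $O(\varepsilon)$-estimate. Rescale $\varepsilon$. For an arbitrary kernel, first apply Lemma 2.1. ∎

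### 4.2 The Number of Long Bars

We count bars by counting the critical points of a random perturbation of $F$. Lemma 2.4 reduces the count to $m$ variables. There we use polynomial approximation and Bézout's theorem, following Yomdin [20]; see [7] for bar counts of this kind in fixed dimension.

**Theorem 4.2.** Let $K$ be regular with $s_K<\infty$, and let $\theta>0$. For all $d$ and $P$, the diagram $\mathrm{Dgm}(d_P^K)$ has at most $C_{K,\theta}\,\varepsilon^{-1-\theta}$ bars longer than $\varepsilon$.

*Proof.* Fix a large integer $r$. In this proof constants may depend on $K$ and $r$, and $\varepsilon$ is small in terms of them.

*Few cells.* Let $f_\infty=1+\kappa(P,P)$ and $A'=\min(A,f_\infty-4\varepsilon)$, and let $\Omega=\{f\le A'\}$. On $\Omega$ we have $\mathrm{KDE}_P\ge2\varepsilon$. If $x\in\Omega$ and $\rho(x)>h_0$, then Lemma 2.3(c) gives $2-\psi(\rho(x)^2)\ge2\varepsilon$. Inequality (6) also holds on $\Omega$, so
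$$\vartheta(\rho(x)^2)\le32\varepsilon^{-4}\vartheta(h_0^2).$$
Regularity now gives $\rho(x)\le\varepsilon^{-O(1)}h_0$. So $\Omega$ is covered by $O(\varepsilon^{-1}\log(1/\varepsilon))$ cells.

Let $Z$ be the union of their sets $S_1$. Then $|Z|\le\varepsilon^{-1}\log^{O(1)}(1/\varepsilon)$. If $x\in\Omega$ and $\|x-T(x)\|\le\varepsilon\rho(x)$, then $\delta(x)=\sqrt\varepsilon R$ in its cell. For small $\varepsilon$, Lemma 3.4(a) therefore places $x$ in $B(z,R_z/4)$ for some $z\in Z$.

*The perturbation.* Let $\chi(\xi)$ be a fixed smooth function of $\|\xi\|^2$ that equals 1 for $\|\xi\|\le1/2$ and 0 for $\|\xi\|\ge1$. Put $\eta=\varepsilon^3$. Choose independent vectors $y_z$, each uniform in the $\eta$-ball of $E_z$, and set
$$\tilde F(x)=F(x)+\sum_{z\in Z}W(z)R_z\,\chi\Big(\frac{x-z}{R_z}\Big)\langle y_z,x-z\rangle.$$
By Lemma 2.4(a), for $0\le j\le r+2$,
$$\|\nabla^j(\tilde F-F)(x)\|\le O(|Z|\eta)\,W(x)\rho(x)^{2-j}\le\varepsilon W(x)\rho(x)^{2-j}.\tag{7}$$
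The same bound holds for any partial sum. In particular $|\tilde F-F|\le8\varepsilon f$.

Put $A''=(1-8\varepsilon)A'$. A critical point of $\tilde F$ with value at most $A''$ lies in $\Omega$ and has $\|x-T(x)\|\le\varepsilon\rho(x)$. So it lies in one of the balls $B(z,R_z/4)$.

*Counting in one ball.* Fix $z$ and condition on the other random vectors. Remove the term of $z$ from $\tilde F$, substitute $x=z+R_z\xi$, and divide by $W(z)R_z^2$. Call the result $G(\xi)$. The critical points in question solve $\nabla G(\xi)=-y_z$ with $\|\xi\|\le1/4$.

By Lemma 2.4 and (7), on the unit ball $G$ has bounded derivatives of orders $2,\dots,r+2$, and is $1/(2m)$-strongly convex along $E_z^\perp$. Write $\xi=(a,b)\in E_z\oplus E_z^\perp$. For each $a$, the equation $\nabla_bG=0$ has at most one solution $b(a)$ in the open unit ball. By the implicit function theorem, $b$ is smooth on an open domain. Both $b$ and
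$$V(a)=\nabla_aG(a,b(a))$$
have bounded derivatives of orders $1,\dots,r+1$. These are bounds on operator norms, and they do not depend on $d$.

Since $Db$ is bounded, the domain contains a ball of constant radius about each $a$ with $\|(a,b(a))\|\le1/4$. So these $a$ are covered by $O(\tau^{-m})$ cubes of side $\tau=\eta^{m/r}$ inside the domain. On such a cube $I$, the degree-$r$ Taylor polynomial $V_0$ approximates $V$ to within $O(\eta^m)$ in $C^1$. By the area formula, the expected number of solutions of $V(a)=-y_z$ in $I$ is at most
$$O(\eta^{-m})\int_{I\cap\{\|V\|\le\eta\}}|\det DV|\ \le\ O(1)+O(\eta^{-m})\int_{\{\|V_0\|\le2\eta\}}|\det DV_0|\ =\ O(1).$$
The last step uses the area formula again: by Bézout's theorem, $V_0$ takes each value at no more than $r^m$ nondegenerate points.

By Sard's theorem, $-y_z$ is almost surely a regular value of $V$. Since $DV$ is a Schur complement of the Hessian of $G$, the critical points are then nondegenerate.

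*Conclusion.* Some outcome has $O(|Z|\varepsilon^{-3m^2/r})$ critical points of value at most $A''$, all nondegenerate. Work on a large ball containing $Q$ and all the $B_z$ in its interior. On its boundary $\nabla\tilde F=\nabla F$ points outward. By Morse theory, the number of bars of $\min(\tilde F,A'')$ is at most one more than the number of these critical points.

Since $f\le f_\infty$ and $f_\infty\ge1$, the function $\min(\tilde F,A'')$ is within a factor $1+O(\varepsilon)$ of $\min(f,A)$. By Lemma 4.2 and (T1), the same count bounds the number of bars of $d_P^K$ longer than $C\varepsilon$. Take $r>3m^2/\theta$ and rescale $\varepsilon$. ∎

### 4.3 Weighted Rips Estimates of Optimal Size

**Theorem 4.3.** Let $K$ be regular with $m=\lceil s_K\rceil<\infty$. Then $d_P^K$ has an $\varepsilon$-estimate that is a weighted Rips filtration on $\varepsilon^{-\max\{1,m/2-1\}-o(1)}$ points.

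*Proof.* Let $\alpha_0=\min d_P^K$, the birth time of the only infinite bar. We work in an $\ell_\infty$ space, with a *root* of weight $\alpha_0$ at the origin. Each finite bar $[\beta,\beta')$ of degree $j$ and length $\Gamma>\varepsilon$ receives its own block of $j+1$ coordinates. It also receives a set of points of weight $\beta$, supported on that block. Put
$$L=\sqrt{\beta^2-\alpha_0^2},\qquad r=\sqrt{\beta'^2-\beta^2}.$$

- If $j=0$, use one point at distance $r+\sqrt{\beta'^2-\alpha_0^2}$ from the root.
- If $j\ge1$, subdivide $[L,L+2r]^{j+1}$ into $\lceil r/(\beta\sqrt\varepsilon)\rceil$ steps per side, and use the grid points on its boundary.

Since $\Gamma\le\ln3$, a block has $O_m((\Gamma/\varepsilon)^{j/2})$ points.

The root always has the largest radius. For $x,x'$ in different blocks, $\|x-x'\|_\infty=\max(\|x\|_\infty,\|x'\|_\infty)$. So if $x$ and $x'$ are adjacent, both are adjacent to the root. Every simplex meeting two blocks therefore lies in the closed star of the root. Collapsing that star shows that reduced persistent homology is the direct sum of the contributions of the blocks, each taken together with the root.

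A block with $j=0$ contributes exactly $[\beta,\beta')$. Let $j\ge1$. Pairwise intersecting boxes have a common point, so by (T2) we may study the union of the balls in $\mathbb R^{j+1}$. Let $t=\sqrt{\alpha^2-\beta^2}$. Once $t\ge\beta\sqrt\varepsilon$, the union of the block's balls is
$$[L-t,L+2r+t]^{j+1}\setminus(L+t,L+2r-t)^{j+1}.$$
This is homotopy equivalent to a $j$-sphere for $t<r$, and is a cube afterwards. The root's ball has radius $\sqrt{L^2+t^2}\in[L,L+t]$. It meets this set in a nonempty box, and so does not change the homotopy type.

Thus the block contributes one degree-$j$ bar that is born in $[\beta,\beta\sqrt{1+\varepsilon}]$ and dies at $\beta'$. All its other bars lie within that short window. Hence the filtration is an $\varepsilon$-estimate.

By Lemma 2.2, $j\le m-2$. By Theorem 4.2, for $\varepsilon\le\Gamma\le\ln3$ the bars with length in $(\Gamma,2\Gamma]$ use
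$$O_{K,\theta}\big(\Gamma^{-1-\theta}(\Gamma/\varepsilon)^{m/2-1}\big)=O_{K,\theta}\big(\varepsilon^{-\max\{1,m/2-1\}-\theta}\big)$$
points. Sum over the $O(\log(1/\varepsilon))$ dyadic values of $\Gamma$, and let $\theta\to0$. ∎

This construction also gives weighted Rips estimates for arbitrary kernels, including the Gaussian. By Theorem 4.1 and Lemma 2.2 there are at most $N_0^{O(m)}$ long bars, and each block has $\varepsilon^{-O(m)}$ points. After Lemma 2.1, the total is $\exp(O(\log^3(1/\varepsilon)))$.

## 5 Lower Bounds for Topological Estimates

A ball's radius grows like a square root just after its birth. So a class that is born near the minimum and lives long must survive a large multiplication of all radii. We show that this requires many balls.

### 5.1 Persistent Cycles Need Many Balls

For equal radii in Euclidean space, inequalities of the following kind are due to Bobrowski, Kahle and Skraba [3]; see also [4]. We need unequal radii and constants independent of the space. The proof uses the exponential shifts of Miller, Peng, Vladu and Xu [17].

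**Lemma 5.1.** Let $U$ be a union of $N$ closed balls $B(z_j,r_j)$ with $r_j>0$ in a finite-dimensional normed space. Let $U'$ be the union with all radii multiplied by $\Lambda\ge12$. If $H_k(U)\to H_k(U')$ is nonzero for some $k\ge1$, then
$$2N\ge\Big(\frac{\Lambda}{12\ln2N}\Big)^k.$$

*Proof.* By (T2), $N\ge k+2$. For $x\in U$, let $R(x)$ be the distance to the complement of $U'$, and put $\theta_j(x)=\min(1,\|x-z_j\|/R(x))$. The function $R$ is 1-Lipschitz, and $R(z_l)\ge\Lambda r_l$. Hence $|\theta_j(x)-\theta_j(z_l)|\le3/\Lambda$ for $x\in B(z_l,r_l)$.

Let $X_1,\dots,X_N$ be independent exponential variables of rate $\lambda=2\ln2N$. Define the scores $\sigma_j(x)=X_j-\theta_j(x)$. With probability at least $1/2$, all $X_j<1/2$.

At a fixed point, condition on the $(k+1)$st highest score and on which $k$ scores exceed it. These $k$ scores remain independent. By memorylessness, each exceeds the conditioned value by at most $6/\Lambda$ with probability at most $6\lambda/\Lambda$. So the top $k+1$ scores lie within $6/\Lambda$ of one another with probability at most $(6\lambda/\Lambda)^k$.

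Suppose the claimed inequality fails. Then $N(6\lambda/\Lambda)^k<1/2$. So for some outcome, all $X_j<1/2$ and this near tie occurs at no center $z_l$. At every $x\in U$, the top score then strictly exceeds both $-1/2$ and the $(k+1)$st score.

Let $\beta_j(x)$ be the positive part of the excess of $\sigma_j(x)$ over the larger of these two thresholds. The map
$$\varphi(x)=\sum_j\beta_j(x)z_j\Big/\sum_j\beta_j(x)$$
is continuous on $U$. At most $k$ of the $\beta_j(x)$ are positive, and each such $j$ has $\|x-z_j\|<R(x)$. So the convex hull of $x$ and these centers lies in $U'$.

Thus the inclusion $U\subset U'$ is homotopic to $\varphi$. But $\varphi$ factors through a polyhedron in $U'$ of dimension at most $k-1$, so it vanishes on $H_k$. This is a contradiction. ∎

### 5.2 Points on a Sphere

**Lemma 5.2.** Let $\mu$ be the uniform measure on a sphere about the origin in $\mathbb R^{k+1}$, with $k\ge1$. Put $f_\mu=(d_\mu^K)^2$ and $\Gamma=f_\mu(0)-\min f_\mu$. There are absolute constants $c,C>0$ such that, if $\Gamma\ge C\varepsilon$,
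$$N_K(\varepsilon)\ge\min\Big\{\varepsilon^{-k},\ \frac12\Big(\frac{c\sqrt{\Gamma/\varepsilon}}{k\ln(1/\varepsilon)}\Big)^k\Big\}.$$

*Proof.* The radial function $f_\mu$ attains its minimum $f_*>0$ on a sphere of positive radius. That sphere is nonzero in $H_k$ of every sublevel set that contains it and omits the origin. So $d_\mu^K$ has a degree-$k$ bar containing $[\sqrt{f_*},\sqrt{f_*+\Gamma})$.

A random sample $P$ from $\mu$ has $\mathbb E\,D_K(P,\mu)^2\le1/|P|$. So some finite $P$ has $|\ln d_P^K-\ln d_\mu^K|\le\varepsilon$ everywhere. Consider an $\varepsilon$-estimate of $d_P^K$ on $N$ sites. Matching the infinite bars shows that every weight has $b_j^2\ge e^{-5\varepsilon}f_*$. Matching the degree-$k$ bar shows that a class persists from $\alpha_1$ to $\alpha_2$, where
$$\alpha_1^2=e^{5\varepsilon}f_*,\qquad\alpha_2^2=e^{-5\varepsilon}(f_*+\Gamma).$$

After increasing $\alpha_1$ slightly if necessary, every ball present at $\alpha_1$ has a positive radius $r_j$. By time $\alpha_2$ its squared radius has grown by the factor
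$$\frac{\alpha_2^2-b_j^2}{\alpha_1^2-b_j^2}=\Omega(\Gamma/\varepsilon),$$
since $f_\mu\le2$. So every radius grows by a factor of at least $2\Lambda$, with $\Lambda=\Omega(\sqrt{\Gamma/\varepsilon})$.

Embed the centers isometrically in $\ell_\infty^N$. Every simplex present at $\alpha_1$ belongs to the nerve of the boxes of radii $r_j$. Conversely, take a simplex in the nerve of the boxes of radii $\Lambda r_j$. Its center of smallest radius is within $2\Lambda r_j$ of each of its centers $z_j$. So that simplex is present at $\alpha_2$.

The nonzero map on $H_k$ therefore factors through the inclusion between these two nerves. Apply (T2) and Lemma 5.1, noting that $\ln2N\le2k\ln(1/\varepsilon)$ if $N\le\varepsilon^{-k}$. ∎

### 5.3 Proof of Theorem 1.1

The upper bounds are Theorems 4.1 and 4.3. We give three lower bounds.

First, take $n=\lfloor1/(9\varepsilon)\rfloor$ points on a line, so far apart that $\mathrm{KDE}_P\le1/(2n)$ at the midpoints of consecutive pairs. At the points themselves, $\mathrm{KDE}_P\ge1/n$. So there are $n$ bars of degree 0 and length at least $1/(4n)>2\varepsilon$. Each needs its own vertex, which gives $N_K(\varepsilon)=\Omega(1/\varepsilon)$.

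Next, let $k\ge1$ be an integer with $k+1<s_K$. Choose $u$ with $2u|w'(u)|>(k+1)w(u)$, and take the sphere of radius $\sqrt u$. The Laplacian of $f_\mu$ at the origin is
$$2(k+1)w(u)+4uw'(u)<0.$$
So $\Gamma>0$, and Lemma 5.2 gives $N_K(\varepsilon)\ge\varepsilon^{-k/2+o(1)}$. If $s_K$ is finite, take $k=\lceil s_K\rceil-2$. This proves part 1, and also shows that Lemma 2.2 is sharp. If $s_K=\infty$, every $k$ is allowed, which proves part 2.

Finally, let $K=\exp(-\|p-x\|^\gamma)$. Take the sphere of radius $R$, where $(1-2^{-\gamma})R^\gamma=3(k+1)$. It is covered by $5^{k+1}$ balls of radius $R/2$. Hence
$$\max\mathrm{KDE}_\mu\ge5^{-(k+1)}e^{-(R/2)^\gamma}\ge2e^{-R^\gamma}=2\,\mathrm{KDE}_\mu(0).$$
Choose the largest $k$ with $e^{-R^\gamma}\ge\sqrt\varepsilon$. Then $k=\Theta_\gamma(\log(1/\varepsilon))$ and $\Gamma\ge\sqrt\varepsilon$. Lemma 5.2 gives part 3. ∎

## 6 Algorithmic Observations

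Theorem 4.1 is constructive. We work in real arithmetic, with elementary functions, Gaussian sampling, eigendecomposition, and evaluation of $\psi$, $\psi^{-1}$, $\psi_i$ and $w_i$. When Lemma 2.1 is used, these functions refer to $\tilde K$.

Lemma 3.2 needs only sampling and a greedy selection. Its net is never built, and multiplying the sample size by $j$ reduces the failure probability to $2^{-j}$. The minimizations in Lemma 3.4 have condition number at most $4m^2$, so projected gradient descent solves them. Given $o$, the construction therefore takes randomized time polynomial in $n$, $d$ and $N_0$.

The point $o$ plays the role of the approximate mode in [18], and the same construction finds it. Start from any $o\in Q$. The function $f+f(o)$ satisfies (1), so the proof of Theorem 3.1 applies to it. Use a small constant $\varepsilon$. At a minimizer of $F$ we have $x=T(x)$, so (P1) holds. The center $o'$ of the lowest quadric therefore satisfies
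$$f(o')+f(o)\le\tfrac98\big(\min f+f(o)\big),\qquad\text{and hence}\qquad f(o')\le\min f+\tfrac14f(o).$$
If $f(o')\le\frac34f(o)$, replace $o$ by $o'$ and repeat. Otherwise $f(o)\le2\min f$. This takes $O(\log(4/\min f))$ rounds.

## 7 Future Directions

Three gaps remain. We do not know whether Euclidean balls centered in $Q$ can attain the exact exponent of Theorem 1.1. We use regularity only to bound the number of cells in Theorem 4.2, and it may be unnecessary. Finally, for the Laplace and Gaussian kernels our optimal estimate is a Čech filtration. For weighted Rips filtrations, our bounds on the logarithm of the size are $\Omega(\log^2(1/\varepsilon))$ and $O(\log^3(1/\varepsilon))$.
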